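# The Value of Each Precision Adjustment in Exponential Smoothing for Strongly Convex Finite Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential smoothing replaces a finite minimax problem by smooth problems indexed by a precision parameter. We ask how much can be gained each time this parameter is changed. We consider strongly convex functions with Lipschitz gradients, and deterministic solvers that evaluate the smoothed function and its gradient at no more than $r$ values of the parameter. When the numbers of variables and functions may be large, the worst-case number of evaluations needed to reach a tolerance $t$ is, up to logarithmic factors, of order

$$t^{-1/(3-2^{1-r})}.$$

Thus, the exponents are $1/2,\ 2/5,\ 4/11,\ldots$, and about $\log_2\log(1/t)$ values are necessary and sufficient to attain the limiting exponent $1/3$. The lower bound holds in exact arithmetic and for values selected by any feedback rule. The upper bound is attained by an increasing schedule computed in advance from the problem constants. Only evaluations are counted, not other arithmetic.

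**Key Words.** Finite minimax, exponential smoothing, precision adjustment, oracle complexity, lower bounds.

## 1. Introduction

Consider the finite minimax problem

$$(\mathrm P)\qquad \min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{j\in Q}f^j(x),$$

where $Q\triangleq\{1,\ldots,q\}$, $q\ge2$, and the functions $f^j$ are smooth. A convenient way to solve (P) is to pass the function

$$\psi_p(x)\triangleq\frac1p\log\sum_{j\in Q}\exp(pf^j(x)) \tag{1}$$

to an unconstrained solver (Refs. 1–3). The precision parameter $p>0$ controls the error through

$$0\le\psi_p(x)-\psi(x)\le(\log q)/p, \tag{2}$$

while the curvature of $\psi_p$ can grow in proportion to $p$.

Polak, Royset, and Womersley (Ref. 1) proposed to start with a low precision and raise it by feedback. In their experiments, this was much better than keeping $p$ large throughout. Such a gain might merely reflect a weakness of the solvers tested. Would the best possible solver have any use for low precision? If so, how many different precisions would it need, and what is each one worth?

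To make these questions precise, we call the computation of $\psi_p(x)$ and $\nabla\psi_p(x)$ an *evaluation at level $p$*. A *solver* is a deterministic procedure that selects each pair $(x,p)$, and finally an output point, from the results of its earlier evaluations. It knows $n$, $q$, the tolerance $t$, and the constants in Assumption 2.1 below. An *$r$-level solver* never uses more than $r$ distinct levels in a run. It may choose them by feedback and revisit them in any order.

For smooth, strongly convex $f^j$, we prove that the best error guarantee of an $r$-level solver after $N$ evaluations is of order $N^{-\rho_r}$, up to powers of $\log(qN)$, where

$$\rho_r\triangleq3-2^{1-r}. \tag{3}$$

| Number of levels | 1 | 2 | 3 | 4 | unrestricted |
|---|---|---|---|---|---|
| Evaluations for tolerance $t$ | $t^{-1/2}$ | $t^{-2/5}$ | $t^{-4/11}$ | $t^{-8/23}$ | $t^{-1/3}$ |

The upper bound holds for all $n$ and $q$. For fixed $r$, the lower bound uses $n$ proportional to $N$ and $q$ polynomial in $N$.

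Rates for smoothing algorithms of the type in Ref. 1 were studied by Pee and Royset (Ref. 4). Nesterov's combination of smoothing and acceleration (Refs. 5–6) gives the upper bound in the first column of the table. Ouyang and Xu (Ref. 7) proved lower bounds of that order for saddle-point problems with Euclidean dual geometry. Their bounds do not address the particular family (1).

The closest results concern matrix games. Karmarkar, O'Carroll, and Sidford (Ref. 8) minimize a maximum of linear functions over a ball with about $t^{-2/3}$ matrix-vector products, and Kornowski and Shamir (Ref. 9) show that this is optimal for deterministic methods. The last column of the table is the strongly convex counterpart of their exponent, obtained here for nonlinear functions and from evaluations of (1) alone. Their model allows products with arbitrary vectors, so it has no notion of a level. To our knowledge, the lower bounds for finite $r$ and the upper bounds for finite $r\ge2$ are new. A similar sequence of exponents occurs, for statistical reasons, in batched bandit problems (Ref. 10).

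Section 2 estimates the variation of the gradient of $\psi_p$. Section 3 gives the algorithm and the upper bound, and Section 4 gives the lower bounds.

## 2. Smooth Approximations

Norms of vectors are Euclidean, and $\|Y\|_*$ is the sum of the singular values of a matrix $Y$. We denote the minimizer of $\psi$ by $\hat x$ and set $\hat\psi\triangleq\psi(\hat x)$.

**Assumption 2.1.** There are positive constants $m,L,G,\Delta_0$ such that:

(i) each $f^j$ is twice continuously differentiable, with $mI\preceq f^j_{xx}(x)\preceq LI$ on $\mathbb R^n$;

(ii) the set $S\triangleq\{x\mid\psi(x)-\hat\psi\le\Delta_0\}$ contains the origin, and $\|\nabla f^j(x)\|\le G$ for all $x\in S$, $j\in Q$.

**Remark 2.1.** If (i) holds, then (ii) holds for suitable $\Delta_0$ and $G$. Strong convexity of an active function at a boundary point of $S$ gives $\Delta_0\le G^2/(2m)$.

We write

$$\kappa\triangleq L/m,\qquad T\triangleq G^2/(mt).$$

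Let $\mu^j(x)\triangleq\exp(p(f^j(x)-\psi_p(x)))$. These weights sum to one, and $\nabla\psi_p=\sum_j\mu^j\nabla f^j$. Differentiating again gives

$$mI\preceq\psi_{p,xx}(x)\preceq\Big(L+p\max_j\|\nabla f^j(x)\|^2\Big)I. \tag{4}$$

Let $s(x)\in\mathbb R^q$ be the unit vector with components $\sqrt{\mu^j(x)}$, and let

$$\mathcal D(x',x)\triangleq\psi_p(x')-\psi_p(x)-\langle\nabla\psi_p(x),x'-x\rangle .$$

**Lemma 2.1.** Under Assumption 2.1, for all $x,x'\in\mathbb R^n$,

$$\mathcal D(x',x)\ge\frac1p\|s(x)-s(x')\|^2+\frac1{2L}\sum_j\mu^j(x)\|\nabla f^j(x)-\nabla f^j(x')\|^2 .$$

**Proof.** By the definition of the weights,

$$\mathcal D(x',x)=\frac1p\sum_j\mu^j(x)\log\frac{\mu^j(x)}{\mu^j(x')}+\sum_j\mu^j(x)\big[f^j(x')-f^j(x)-\langle\nabla f^j(x),x'-x\rangle\big].$$

Since $\log a\ge2(1-a^{-1/2})$, the first sum is at least $2-2\langle s(x),s(x')\rangle=\|s(x)-s(x')\|^2$. Each bracket is at least $\|\nabla f^j(x)-\nabla f^j(x')\|^2/(2L)$, because $f^j$ is convex with $L$-Lipschitz gradient (Ref. 6, Theorem 2.1.5). □

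The next lemma shows that the gradient cannot vary much in many independent directions, unless $p$ is large compared with the reciprocal of the available descent. The idea of controlling the weights through several earlier iterates is taken from Ref. 8. The dyadic argument is that of the Rademacher–Menshov inequality.

For an integer $k\ge1$, let $k^-$ be $k$ minus the largest power of 2 dividing $k$. Given $N$, let $\ell\triangleq1+\lfloor\log_2N\rfloor$.

**Lemma 2.2.** Let Assumption 2.1 hold, and let $x_0\in S$ and $x_1,\ldots,x_N\in\mathbb R^n$. Suppose that $\delta_1,\ldots,\delta_N\ge0$ have sum at most $D$ and that

$$\mathcal D(x_i,x_k)\le\delta_{i+1}+\cdots+\delta_k,\qquad i\in\{0,k^-,k-1\},\quad 1\le k\le N. \tag{5}$$

Then, the matrix $Z$ with columns $\nabla\psi_p(x_k)-\nabla\psi_p(x_{k-1})$, $1\le k\le N$, satisfies

$$\|Z\|_*\le2G\sqrt{pD}\,\min\big\{\sqrt{N+1},\,1+\ell\sqrt{pD}\big\}+\sqrt{2NLD}\,\big(1+2\sqrt{pD}\big). \tag{6}$$

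**Proof.** Put $s_k=s(x_k)$, $\mu_k^j=\mu^j(x_k)$, and $\bar s^j=\max_{0\le k\le N}s_k^j$. Clearly, $\|\bar s\|^2\le N+1$.

Iterating $k\mapsto k^-$ leads to zero in at most $\ell$ steps. Hence,

$$(\bar s^j-s_0^j)^2\le\ell\sum_{k=1}^N(s_k^j-s_{k^-}^j)^2 .$$

The intervals $(k^-,k]$ have at most $\ell$ different lengths, and those of equal length are disjoint. Lemma 2.1 and (5) therefore give $\sum_k\|s_k-s_{k^-}\|^2\le\ell pD$. It follows that

$$\|\bar s\|\le\min\big\{\sqrt{N+1},\,1+\ell\sqrt{pD}\big\}. \tag{7}$$

Let $\xi_k^j=\nabla f^j(x_k)-\nabla f^j(x_0)$. The $k$th column of $Z$ is $u_k+v_k$, where

$$u_k=\sum_j(\mu_k^j-\mu_{k-1}^j)\nabla f^j(x_0),\qquad v_k=\sum_j(\mu_k^j\xi_k^j-\mu_{k-1}^j\xi_{k-1}^j).$$

The matrix $[u_1,\ldots,u_N]$ is a sum of $q$ matrices of rank at most one, and $|\mu_k^j-\mu_{k-1}^j|\le2\bar s^j|s_k^j-s_{k-1}^j|$. Thus, by the Cauchy–Schwarz inequality, Lemma 2.1, and (5),

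$$\|[u_1,\ldots,u_N]\|_*\le2G\sum_j\bar s^j\Big(\sum_k(s_k^j-s_{k-1}^j)^2\Big)^{1/2}\le2G\|\bar s\|\sqrt{pD}. \tag{8}$$

For the other part, we use the identity

$$v_k=\sum_j(s_k^j-s_{k-1}^j)(s_k^j\xi_k^j+s_{k-1}^j\xi_{k-1}^j)+\sum_js_{k-1}^js_k^j(\xi_k^j-\xi_{k-1}^j).$$

Lemma 2.1 and (5) give

$$\sum_j\mu_k^j\|\xi_k^j\|^2\le2LD,\qquad \sum_j\mu_k^j\|\xi_k^j-\xi_{k-1}^j\|^2\le2L\delta_k .$$

Consequently, $\|v_k\|\le\sqrt{2L\delta_k}\,(1+2\sqrt{pD})$. Now (6) follows from (7), (8), and the inequalities $\|[v_1,\ldots,v_N]\|_*\le\sum_k\|v_k\|$ and $\sum_k\sqrt{\delta_k}\le\sqrt{ND}$. □

## 3. Algorithms

The algorithm maintains a bound $\Delta$ on the error. It repeatedly calls a subroutine that halves this bound while working at a single level.

**Algorithm 3.1.** Smoothing with $r$ Levels.

Parameters. An integer $r\ge1$ and $t\in(0,\Delta_0)$.

Step 0. Set $x=0$, $\Delta=\Delta_0$, $\nu=T^{1/\rho_r}$, and

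$$t_i=(G^2/m)\,\nu^{-\rho_i},\qquad p_i=(4\log q)/t_i,\qquad i=1,\ldots,r. \tag{9}$$

Let $N$ be the least positive integer such that

$$N^{3/2}>6000\big[\ell\,\nu^{3/2}\log q+\nu\sqrt{N\kappa\log q}\,\big]. \tag{10}$$

Step 1. If $\Delta\le t$, return $x$. Else, let $i$ be the least index with $t_i<\Delta$.

Step 2. Replace $x$ by the output of Subroutine 3.1 with data $(x,p_i,\Delta,N)$. Replace $\Delta$ by $\Delta/2$, and go to Step 1.

Since $t_r=t$, the index in Step 1 exists.

**Subroutine 3.1.** Halving the Error.

Data. $x_0,p,\Delta,N$.

Substep 0. Set

$$R=\sqrt{2\Delta/m},\qquad \sigma=\sqrt{Nm\Delta}/40,\qquad \eta=\Delta/(24RN),$$

and set $B_0=\sigma^2I$, $g_0=\nabla\psi_p(x_0)$, $w_0=0$, $k=1$.

Substep 1. Let $\Pi_k$ be the orthogonal projection onto

$$V_k=\operatorname{span}\{x_0-x_{k-1},\ x_{k^-}-x_{k-1},\ B_{k-1}^{-1}g_{k-1},\ w_{k-1}\}.$$

Find $x_k\in x_{k-1}+V_k$ with $\psi_p(x_k)\le\psi_p(x_{k-1})$ and $\|\Pi_k\nabla\psi_p(x_k)\|\le\eta$.

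Substep 2. Set

$$g_k=(I-\Pi_k)\nabla\psi_p(x_k),\qquad y_k=g_k-g_{k-1},\qquad B_k=B_{k-1}+y_ky_k^\top .$$

Substep 3. With $(W,\varepsilon)$ a standard Gaussian vector in $\mathbb R^n\times\mathbb R^N$, set

$$E_k=\{\langle g_i,W\rangle+\sigma\varepsilon^i\ge0,\ 1\le i\le k\},\qquad w_k=\mathbb E[W\mid E_k].$$

Substep 4. If $k=N$, return $x_N$. Else, increase $k$ by one and go to Substep 1.

The subroutine is deterministic: $w_k$ is an integral determined by vectors that are already known. Minimization over a few directions, one of them pointing to $x_0$, goes back to Nemirovski and Yudin (Ref. 11). The determinant estimate used below resembles the analysis of the second-order perceptron (Ref. 12).

We need two classical facts.

(F1) A log-concave probability density assigns mass at least $1/e$ to every closed halfspace containing its mean (Grünbaum's inequality; Ref. 13, Lemma 5.12).

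(F2) For a convex function on a $d$-dimensional ball, the best of the first $i$ points of the center-of-gravity method has error at most $(1-1/e)^{i/d}$ times the oscillation of the function on the ball (Ref. 14, Theorem 2.1). The first point is the center, and each point costs one evaluation.

The next two lemmas concern data satisfying

$$\psi(x_0)-\hat\psi\le\Delta\le\Delta_0,\qquad p\Delta\ge4\log q. \tag{11}$$

For such data, (2) and strong convexity show that

$$\psi_p(x)\le\psi_p(x_0)\quad\Longrightarrow\quad \hat\psi\le\psi_p(x)\le\hat\psi+5\Delta/4,\quad \|x-\hat x\|\le3R/2. \tag{12}$$

**Lemma 3.1.** Under Assumption 2.1 and (11), Substep 1 can be carried out with $O(\log(N\kappa pG^2/m))$ evaluations at level $p$.

**Proof.** If $V_k=\{0\}$, take $x_k=x_{k-1}$. Otherwise, consider the ball in $x_{k-1}+V_k$ with center $x_{k-1}$ and radius $3R$. By (12), it contains the minimizer $x^*$ of $\psi_p$ on $x_{k-1}+V_k$, and it lies within distance $6R$ of $x_0$.

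Since $R\le G/m$, we have $\|\nabla f^j\|\le7\kappa G$ on this ball. By (4), the Hessian of $\psi_p$ is bounded there by $L'=L+49\kappa^2pG^2$, so the oscillation is at most $18L'R^2$. By (F2), with $d\le4$, and strong convexity, the best point $x$ after $i$ evaluations satisfies $\psi_p(x)\le\psi_p(x_{k-1})$ and

$$\|\Pi_k\nabla\psi_p(x)\|\le L'\|x-x^*\|\le6RL'\sqrt{L'/m}\,(1-1/e)^{i/8}.$$

The claim follows because $\eta=mR/(48N)$ and $pG^2/m\ge2p\Delta>5$. □

**Lemma 3.2.** Let Assumption 2.1 and (11) hold. If

$$N^{3/2}>1500\Big[G\sqrt{p/m}\,\min\big\{\sqrt N,\ \ell\sqrt{p\Delta}\big\}+\sqrt{N\kappa p\Delta}\Big], \tag{13}$$

then $\psi(x_N)-\hat\psi\le\Delta/2$.

**Proof.** Let $Y=[y_1,\ldots,y_N]$, and let $\Gamma$ denote the bracket in (13). We bound $\|Y\|_*$ from above, and then show that failure of the conclusion forces a larger value.

(a) For $i\in\{0,k^-,k-1\}$, the vector $x_i-x_k$ belongs to $V_k$ and has norm at most $3R$. Thus, (5) holds with

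$$\delta_k=\psi_p(x_{k-1})-\psi_p(x_k)+3\eta R .$$

By (12), we can take $D=2\Delta$. Corresponding columns of $Y$ and $Z$ differ in norm by at most $2\eta$. Since $p\Delta>2$ and $2N\eta\le\sqrt{m\Delta}$, Lemma 2.2 yields

$$\|Y\|_*\le9\,\Gamma\sqrt{m\Delta}. \tag{14}$$

(b) Let $H$ be the $N\times N$ matrix $I+\sigma^{-2}(\langle g_i,g_k\rangle)_{i,k=1}^N$, and put $\theta_k=y_k^\top B_{k-1}^{-1}y_k$. Then, $\det B_k=(1+\theta_k)\det B_{k-1}$. Because $g_k$ is orthogonal to $B_{k-1}^{-1}g_{k-1}$, we also have $g_k^\top B_{k-1}^{-1}g_k\le\theta_k$.

Let $C_k=B_k+\sum_{i=1}^kg_ig_i^\top$. Since $C_{k-1}\succeq B_{k-1}$, two rank-one updates give $\det C_k\le(1+\theta_k)^2\det C_{k-1}$. Therefore,

$$\det H\le\det(\sigma^{-2}C_N)\le\det(\sigma^{-2}B_N)^2=\det(I+\sigma^{-2}YY^\top)^2 .$$

Using $\log(1+a^2)\le a$ for $a\ge0$, we obtain

$$\tfrac12\log\det H\le\|Y\|_*/\sigma. \tag{15}$$

(c) Let $E_0$ be the whole space. Conditionally on $E_{k-1}$, the vector $(W,\varepsilon)$ has a log-concave density, and $\langle g_k,W\rangle+\sigma\varepsilon^k$ has mean $\langle g_k,w_{k-1}\rangle=0$. By (F1),

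$$\mathbb P(E_N)\le(1-1/e)^N\le e^{-0.45N}. \tag{16}$$

(d) Suppose that $\psi(x_N)-\hat\psi>\Delta/2$. By (2) and (11), $\psi_p(x_k)-\psi_p(\hat x)>\Delta/4$ for all $k$. Convexity, (12), and the orthogonality of $g_k$ to $x_k-x_0$ give

$$\langle g_k,x_0-\hat x\rangle=\langle g_k,x_k-\hat x\rangle\ge\Delta/4-3\eta R\ge\Delta/8,\qquad 1\le k\le N .$$

Hence, $u=(16\sigma/\Delta)(x_0-\hat x)$ satisfies $\langle g_k,u\rangle\ge2\sigma$ for all these $k$. Since $\|x_0-\hat x\|\le R$, it also satisfies $\|u\|^2/2\le0.16N$.

It follows that $E_N$ contains the translate by $(u,0)$ of the symmetric set

$$A=\{|\langle g_k,W\rangle/\sigma+\varepsilon^k|\le2,\ 1\le k\le N\}.$$

By symmetry, the translate has probability $e^{-\|u\|^2/2}\,\mathbb E[1_A\cosh\langle u,W\rangle]$, which is at least $e^{-0.16N}\mathbb P(A)$.

The Gaussian vector defining $A$ has covariance $H\succeq I$, so its density is at least $(\det H)^{-1/2}$ times the standard density. A standard normal variable lies in $[-2,2]$ with probability greater than $e^{-0.05}$. Thus,

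$$\mathbb P(E_N)\ge e^{-0.21N}(\det H)^{-1/2}.$$

Together with (15) and (16), this gives

$$\|Y\|_*\ge0.24N\sigma=0.006N^{3/2}\sqrt{m\Delta},$$

which is incompatible with (13) and (14). □

**Theorem 3.1.** Let Assumption 2.1 hold. For every $r\ge1$ and $t\in(0,\Delta_0)$, Algorithm 3.1 is an $r$-level solver that returns a point $x$ with $\psi(x)-\hat\psi\le t$ after at most

$$C\sqrt\kappa\;T^{1/\rho_r}\log^4(q\kappa T)$$

evaluations, where $C$ is an absolute constant.

**Proof.** We show by induction that $\psi(x)-\hat\psi\le\Delta$ at Step 1. This holds initially. If it holds before a call of the subroutine, then (11) holds, since $t_i<\Delta$. It remains to check (13).

If $i=1$, then $\Delta\le G^2/m$ gives

$$p_1\Delta\le G^2p_1/m=4\nu^2\log q.$$

If $i\ge2$, then $\Delta\le t_{i-1}$. The identity $2\rho_i-\rho_{i-1}=3$ and the bound $t_{i-1}/t_i\le\nu^2$ give

$$G^2p_i^2\Delta/m\le16\nu^3\log^2q,\qquad p_i\Delta\le4\nu^2\log q .$$

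Use the first term of the minimum in (13) when $i=1$, and the second when $i\ge2$. In both cases, (10) implies (13), so Lemma 3.2 completes the induction.

Put $\Lambda=\log(q\kappa T)$. By (10), $N=O(\sqrt\kappa\,\nu\Lambda^{4/3})$. The subroutine is called $O(\Lambda)$ times, because $\Delta_0/t\le T$. Since $p_iG^2/m\le4T\log q$, Lemma 3.1 shows that each of its $N$ iterations costs $O(\Lambda)$ evaluations. □

## 4. Lower Bounds

We first construct a max function that is difficult unless the solver uses a level in a specified interval. We then add $r+1$ such functions with disjoint intervals. Functions that reveal one coordinate per evaluation, decreasing constant terms, and adversarial rotations are standard devices (Refs. 6, 9, 11). The additional task here is to cancel exactly the information that smoothing draws from inactive functions, at levels that are not known in advance.

**4.1. Chains with Prescribed Intervals.** Fix integers $r\ge1$ and $N\ge2$, and let $0<d\le1/(4N)$. Define

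$$\lambda=\log(12r^2N),\qquad J=\lfloor(4Nd)^{-1/2}\rfloor,\qquad \gamma=dJ/(8rN),$$

and the open interval

$$I(d)=\big(1/(4rd),\ 32r\lambda N^{3/2}d^{-1/2}\big). \tag{17}$$

A level outside $I(d)$ is called *low* if $p\le1/(4rd)$, and *high* otherwise. Since $J\ge(Nd)^{-1/2}/4$, every high level satisfies $p\gamma\ge\lambda$.

Split $\{1,\ldots,N\}$ into consecutive blocks of length $J$, the last possibly shorter. The index $i$ lies in block $b(i)=\lfloor(i-1)/J\rfloor$. Each block $b$ carries coefficients $\alpha_u^b$, $u\in\{0,1\}^r$, and $\beta_s^b$, $0\le s<r$.

The coefficients of a block are obtained by *tuning* it to a list of at most $r$ levels $p_1,p_2,\ldots$ outside $I(d)$. Put $a_h=e^{4dp_h}$ if $p_h$ is low, and $\zeta_h=e^{-\gamma p_h}$ if $p_h$ is high. Set all remaining $a_h$ and $\zeta_h$, $1\le h\le r$, equal to zero. Define the coefficients by

$$\alpha_u^b=\prod_{h:\,u^h=1}(-a_h),\qquad \sum_{s=0}^{r-1}\beta_s^b\zeta^s\equiv\sum_{s=0}^{r-1}\zeta^{r+s}\quad\Big(\operatorname{mod}\ \prod_{h=1}^r(\zeta-\zeta_h)\Big). \tag{18}$$

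Different blocks may be tuned to different lists.

For $z\in\mathbb R^N$, let $\phi(z)$ be the maximum of the $2^rrN$ affine functions

$$\phi^{i,s,u}(z)=c^{i,s,u}z^{i+1}-\alpha_u^{b(i)}z^i-(r\,b(i)+s)\gamma-4d|u|, \tag{19}$$

where $|u|=\sum_hu^h$. The first term is absent for $i=N$. For $i<N$ and $b=b(i+1)$,

$$c^{i,s,u}=\begin{cases}\alpha_u^b,&\text{if } b(i)=b,\\ \alpha_u^b\beta_s^b,&\text{if } b(i)=b-1.\end{cases}$$

We call $\phi$ a *chain* and denote its smoothing (1) by $\phi_p$. Observe that every coefficient of $z^i$ in (19) is determined by the tuning of block $b(i)$, and that the constant terms do not depend on any tuning.

**Lemma 4.1.** For any tuning of the blocks, the functions (19) have gradients of norm at most 4, and

$$\min_z\big[\phi(z)+\|z\|^2/2\big]\le-3d/8 .$$

Moreover, $\phi(z)\ge-d/8$ whenever $z^N=0$.

**Proof.** Since $a_h\le e^{1/r}$, we have $|\alpha_u^b|\le e$. Also, $\alpha_0^b=1$.

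Put $\epsilon=e^{-\lambda}$, so that $0\le\zeta_h\le\epsilon$, and measure a polynomial by the sum of the absolute values of its coefficients. The remainder of $\zeta^r$ modulo $\prod_h(\zeta-\zeta_h)$ has size at most $(1+\epsilon)^r-1\le2r\epsilon<1$. Hence, multiplying a remainder by $\zeta$ and reducing again does not increase its size. By (18),

$$|\beta_s^b|\le2r^2\epsilon=1/(6N).$$

The gradients therefore have norm at most $e\sqrt2<4$.

Let $\bar z^i$ be $d$ times the number of indices $i'\ge i$ in block $b(i)$. Then, $\bar z^i\le d\min\{J,N\}$. The linear part of (19) at $\bar z$ differs from $-\alpha_u^{b(i)}d$ by at most $ed/6<d/2$. Thus, $\phi^{i,s,0}(\bar z)\le-d/2$, while for $u\ne0$,

$$\phi^{i,s,u}(\bar z)\le3d+d/2-4d=-d/2 .$$

Since $\|\bar z\|^2/2\le NJ^2d^2/2\le d/8$, the bound on the minimum follows.

Finally, if $z^N=0$, then $\phi^{N,0,0}(z)=-r\,b(N)\gamma\ge-r(N/J)\gamma=-d/8$. □

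**Lemma 4.2.** Let $1\le k\le N$, and let $z^i=0$ for all $i\ge k$. Suppose that every block whose first index exceeds $k$ is tuned to a list containing $p$. Then,

$$\partial\phi_p(z)/\partial z^i=0,\qquad i>k.$$

Furthermore, the values $\phi^{i,s,u}(z)$ and the gradient $\nabla\phi_p(z)$ are the same for all such tunings of these blocks.

**Proof.** Let $i>k$, $b=b(i)$, $\zeta=e^{-p\gamma}$, and $\omega=e^{-4dp}$. The variable $z^i$ occurs only in the functions with first index $i-1$ or $i$. At $z$, these functions equal their constant terms. The partial derivative is therefore a positive multiple of

$$\sum_{s,u}\zeta^s\omega^{|u|}\big[\zeta^{r\,b(i-1)}c^{i-1,s,u}-\zeta^{rb}\alpha_u^b\big].$$

If $b(i-1)=b$, every term vanishes. Otherwise, block $b$ begins at $i$, and the sum equals

$$\zeta^{r(b-1)}\prod_{h=1}^r(1-a_h\omega)\,\Big[\sum_s\beta_s^b\zeta^s-\sum_s\zeta^{r+s}\Big].$$

If $p$ is low, the product vanishes. If $p$ is high, the bracket vanishes by (18).

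The values of the functions (19) at $z$, and the partial derivatives with $i\le k$, involve only the constant terms and the coefficients of $z^1,\ldots,z^k$. These do not depend on blocks that begin after $k$. □

**4.2. Arbitrary Rules for Selecting the Levels.** In this subsection, $0<m\le L$ and $G>0$ are arbitrary, and $\Delta_0=G^2/(8m)$. We use functions of the form

$$f^j(x)=\langle v_j,x\rangle+\tau_j+m\|x\|^2/2,\qquad \|v_j\|\le G/4. \tag{20}$$

They satisfy Assumption 2.1. Indeed, $-m\hat x$ is a convex combination of the $v_j$, so $\|\hat x\|\le G/(4m)$, and $\psi(0)-\hat\psi\le G^2/(32m)$. On $S$, we have $\|x-\hat x\|\le G/(2m)$, and hence $\|\nabla f^j(x)\|\le G$.

Replacing $f^j(x)$ by $af^j(bx)$ and $p$ by $p/a$ changes $(m,G)$ into $(ab^2m,abG)$. It preserves the number of levels and the ratio of the error to $G^2/m$. We may therefore choose $m$ and $G$ freely in the proofs.

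**Theorem 4.1.** Let $r\ge1$, $N\ge2$, $n=2(r+1)N$, and $q=(2^rrN)^{r+1}$. For every $r$-level solver that makes fewer than $N$ evaluations, there is a problem of the form (20) on which its output $x$ satisfies

$$\psi(x)-\hat\psi\ge\frac{G^2}{m}\cdot\frac{N^{-\rho_r}}{2^{25}\,r^5\log^2(12r^2N)}. \tag{21}$$

This remains true if each evaluation also reveals the values of all the functions $f^j$ at the point evaluated.

**Proof.** Take $m=1$ and $G=16\sqrt{r+1}$.

(a) *The intervals.* Define

$$\Omega=(128r^2\lambda)^2N^3,\qquad d_0=1/(4N),\qquad d_{l+1}=(d_l/\Omega)^{1/2}.$$

Since $\Omega d_0\ge N^2$ and $\Omega d_{l+1}=(\Omega d_l)^{1/2}$, the numbers $d_l$ decrease, and

$$d_r\ge N^{2^{1-r}}/\Omega=(128r^2\lambda)^{-2}N^{-\rho_r}. \tag{22}$$

By (17), $I(d_l)=(1/(4rd_l),\,1/(4rd_{l+1}))$. Hence, $I(d_0),\ldots,I(d_r)$ are disjoint.

(b) *The problem.* Write $x=(x^{(0)},\ldots,x^{(r)})$, with $x^{(l)}\in\mathbb R^{2N}$. Let $\phi^{(l)}$ be a chain with parameter $d_l$, and let $U_l$ be a $2N\times N$ matrix with orthonormal columns. Form the functions $f^j$ by selecting one affine function from each $\phi^{(l)}(U_l^\top x^{(l)})$, in all possible ways, summing them, and adding $\|x\|^2/2$.

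There are $q$ such functions, and they have the form (20) by Lemma 4.1. The sum of exponentials in (1) factors, so

$$\psi_p(x)=\sum_{l=0}^r\Big[\phi_p^{(l)}(U_l^\top x^{(l)})+\|x^{(l)}\|^2/2\Big]. \tag{23}$$

The same formula holds without the subscript $p$.

(c) *Choice of the matrices and tunings.* We run the solver and fix the data as they are needed. By padding, we may assume that it evaluates at $x_1,\ldots,x_{N-1}$ and returns $x_N$. Initially, all chains are *open*. When the $k$th request $(x_k,p)$ arrives, treat each open chain $l$ as follows.

If $p\notin I(d_l)$, choose the $k$th column of $U_l$ orthogonal to its earlier columns and to $x_1^{(l)},\ldots,x_k^{(l)}$. If a block begins at index $k$, tune it to the levels used so far.

If $p\in I(d_l)$, *close* the chain. That is, complete $U_l$ with columns orthogonal to $x_1^{(l)},\ldots,x_k^{(l)}$, and tune all remaining blocks to the levels of the first $k-1$ requests.

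The dimension $2N$ suffices for these choices. Every list used for tuning has at most $r$ members, all outside $I(d_l)$.

The request can now be answered. A closed chain is completely specified. For an open chain, the columns of index at least $k$ will all be orthogonal to $x_k^{(l)}$, and every block beginning after $k$ will be tuned to a list containing $p$, whatever happens later. By Lemma 4.2, the contribution of this chain to the values $f^j(x_k)$ and to $\nabla\psi_p(x_k)$ is determined by the data already fixed.

When $x_N$ is returned, complete each open chain by choosing its last column orthogonal to its earlier columns and to $x_1^{(l)},\ldots,x_N^{(l)}$. If a block begins at $N$, tune it to all levels used. All answers agree with the resulting problem, so the solver returns $x_N$ on that problem.

(d) *The error.* At most $r$ levels were used, and the $r+1$ intervals are disjoint. Hence, some chain $l$ stayed open, and the last component of $U_l^\top x_N^{(l)}$ is zero. By Lemma 4.1, the corresponding summand of $\psi$ exceeds its minimum by at least $d_l/4$. The summands depend on separate variables, so

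$$\psi(x_N)-\hat\psi\ge d_l/4\ge d_r/4 .$$

Now (21) follows from (22) and $G^2/m\le512r$. □

For completeness, we record the bound for an unrestricted number of levels. It is an elementary analogue, for the present type of evaluation, of the result in Ref. 9.

**Proposition 4.1.** Let $N\ge2$, $n=2N$, and $q=N$. Every solver that makes fewer than $N$ evaluations has error at least $G^2/(64mN^3)$ on some problem of the form (20).

**Proof.** Take $m=1$, $G=4\sqrt2$, and $\phi(z)=\max_{1\le i\le N}(z^{i+1}-z^i)$, with $z^{N+1}=0$. If $z^i=0$ for $i\ge k$, then the weights with indices at least $k$ are equal. Hence, $\partial\phi_p(z)/\partial z^i=0$ for $i>k$ at every level.

Choosing the columns of a matrix $U$ as for an open chain forces $z^N=0$, and thus $\phi(z)\ge0$, at the output. On the other hand, $\phi(z)+\|z\|^2/2\le-1/(2N^3)$ at the point $z^i=(N+1-i)/N^3$. □

**Corollary 4.1.** Fix $m,L,G$, let $\Delta_0=G^2/(8m)$, and let $r(T)$ be a positive integer for each $T=G^2/(mt)$. The following statements are equivalent.

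(i) There is a constant $a>0$ such that, for all large $T$ and all $n,q$, some $r(T)$-level solver reaches the tolerance $t$ on every problem satisfying Assumption 2.1 within $T^{1/3}\log^a(qT)$ evaluations.

(ii) As $T\to\infty$, $\ r(T)\ge\log_2(\log T/\log\log T)-O(1)$.

**Proof.** Write $r=r(T)$. Statement (ii) says that $2^{-r}\log T=O(\log\log T)$. Since $1/\rho_r\le1/3+2^{-r}/3$, it implies (i) by Theorem 3.1.

Conversely, assume (i). We need only consider those $T$ for which $r\le\log_2\log T$. Put $N=1+\lceil T^{1/3}\log^{2a}T\rceil$, and take $n,q$ as in Theorem 4.1. For large $T$, we have $\log(qT)\le\log^2T$, so the solver makes fewer than $N$ evaluations. By (21),

$$N^{2^{1-r}}\le2^{25}r^5\log^2(12r^2N)\,N^3/T\le(\log T)^{O(1)} .$$

Since $N\ge T^{1/3}$, taking logarithms gives (ii). □

## 5. Concluding Remarks

For large, smooth, strongly convex minimax problems, changing the precision benefits even the best deterministic first-order solver. A single change lowers the complexity exponent from $1/2$ to $2/5$, and every further level lowers it again. The levels (9) that attain these exponents do not grow geometrically: each ratio $p_{i+1}/p_i$ is the square root of the preceding one. When the problem constants are known, selecting the levels by feedback cannot improve the worst-case exponent, although it may help on individual problems.

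These conclusions concern solvers that obtain derivatives only through $\nabla\psi_p$. Methods that receive all $q$ gradients separately can converge linearly (Ref. 6, Section 2.3), and our lower bounds do not cover Hessian evaluations or randomized solvers. Subroutine 3.1 requires centroids, and we make no claim about its running time. It remains to be seen whether a standard quasi-Newton method attains the same exponents with the levels (9).

## References

1. POLAK, E., ROYSET, J. O., and WOMERSLEY, R. S., *Algorithms with Adaptive Smoothing for Finite Minimax Problems*, Journal of Optimization Theory and Applications, Vol. 119, pp. 459–484, 2003.
2. BERTSEKAS, D. P., *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, NY, 1982.
3. XU, S., *Smoothing Method for Minimax Problems*, Computational Optimization and Applications, Vol. 20, pp. 267–279, 2001.
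4. PEE, E. Y., and ROYSET, J. O., *On Solving Large-Scale Finite Minimax Problems Using Exponential Smoothing*, Journal of Optimization Theory and Applications, Vol. 148, pp. 390–421, 2011.
5. NESTEROV, Y., *Smooth Minimization of Non-Smooth Functions*, Mathematical Programming, Vol. 103, pp. 127–152, 2005.
6. NESTEROV, Y., *Introductory Lectures on Convex Optimization*, Kluwer, Boston, Massachusetts, 2004.
7. OUYANG, Y., and XU, Y., *Lower Complexity Bounds of First-Order Methods for Convex-Concave Bilinear Saddle-Point Problems*, Mathematical Programming, Vol. 185, pp. 1–35, 2021.
8. KARMARKAR, I., O'CARROLL, L., and SIDFORD, A., *Solving Matrix Games with Near-Optimal Matvec Complexity*, arXiv:2601.02347, 2026.
9. KORNOWSKI, G., and SHAMIR, O., *The Oracle Complexity of Simplex-Based Matrix Games*, arXiv:2412.06990.
10. PERCHET, V., RIGOLLET, P., CHASSANG, S., and SNOWBERG, E., *Batched Bandit Problems*, Annals of Statistics, Vol. 44, pp. 660–681, 2016.
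11. NEMIROVSKI, A. S., and YUDIN, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, NY, 1983.
12. CESA-BIANCHI, N., CONCONI, A., and GENTILE, C., *A Second-Order Perceptron Algorithm*, SIAM Journal on Computing, Vol. 34, pp. 640–668, 2005.
13. LOVÁSZ, L., and VEMPALA, S., *The Geometry of Logconcave Functions and Sampling Algorithms*, Random Structures and Algorithms, Vol. 30, pp. 307–358, 2007.
14. BUBECK, S., *Convex Optimization: Algorithms and Complexity*, Foundations and Trends in Machine Learning, Vol. 8, pp. 231–357, 2015.
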